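# THE LOG-DETERMINANT GRADIENT OF A BOUNDED-CURVATURE FLOW IS CHEAP UP TO GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance weights turn a few-step flow into a consistent sampler, but each weight contains a log-determinant that takes $d$ derivative passes per step in dimension $d$. Cheap surrogates bias the result, sometimes without affecting the effective sample size. We show that the gradient of the log-determinant is cheap if Gaussian error is acceptable. Let $B$ bound the matrix flattenings of the flow's curvature tensor, which involves only first and second derivatives. At any point, $\widetilde O(1+B^2/\sigma^2)$ Hutchinson-type probes produce a vector within total variation $\delta$ of the exact gradient plus $\mathcal N(0,\sigma^2I)$. The hidden factor is polylogarithmic in $d$, $1/\delta$ and $B/\sigma$. No third derivative, warm start or accuracy of the flow is assumed. Latent Langevin dynamics under the exact likelihood can therefore be simulated without computing that likelihood. If the log weight is also $G$-Lipschitz, a sample within total variation $\varepsilon$ of the target takes $\operatorname{polylog}(d)$ probes for fixed $B,G,\varepsilon$. On a family of continuous flows satisfying both assumptions, one weight ratio takes $\Omega(d)$ queries and certifying a surrogate likelihood takes $\Omega(\sqrt d)$. All costs count queries in exact arithmetic.

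## 1 INTRODUCTION

Boltzmann generators draw proposals from a flow and reweight them toward a target known up to a constant (Noé et al., 2019). Few-step models make the proposals fast (Rehman et al., 2026). The weights remain expensive, because the Jacobian of an unrestricted network is assembled one column at a time.

Anonymous (2027) examine the shortcuts taken at this point. They show that a truncated log-determinant can bias an observable while the effective sample size (ESS) stays flat. They certify the solver's discretization drift at small step sizes, but their diagnostic for the likelihood error, which causes the bias, is empirical. The question behind their work is whether that bias can be removed provably at a cost far below that of the Jacobian.

We approach it through the gradient of the log weight. A Langevin sampler adds Gaussian noise to each gradient it uses, so an estimate whose error is itself isotropic Gaussian is as good as the exact value. Hutchinson's estimator is unbiased, but its error is non-Gaussian and has an unknown covariance. We reshape that error to arbitrarily high order, at a cost polynomial in the order.

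There are three contributions.

- **A log-weight gradient with Gaussian error.** Under a curvature bound $B$, noise level $\sigma$ costs $\widetilde O(1+B^2/\sigma^2)$ probes (Theorem 4). All probes are taken at one point, so the high-order cancellation needs no high-order smoothness. The result holds however small the ESS is.
- **Correction in polylogarithmically many probes.** If the log weight is also $G$-Lipschitz, we sample the target to accuracy $\varepsilon$ at a cost polylogarithmic in $d$ (Theorem 6). The cost is quadratic in $B$ and polynomial in $G$, $1/\varepsilon$ and a Poincaré constant that never exceeds $e^{G^2+4G}$.
- **A separation between weighting, certifying and correcting.** On one family of continuous flows with constant $B$ and $G$, these tasks take $\Omega(d)$, $\Omega(\sqrt d)$ and at most $\operatorname{polylog}(d)$ queries at constant accuracy (Theorem 8). The same construction shows that the factor $B^2$ is necessary for $1\le B^2\le d$.

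## 2 Related Work

**Cheap likelihoods for flows.** Existing methods estimate each Jacobian factor stochastically (Hutchinson, 1989; Peng & Gao, 2026) or learn a surrogate for it (OuYang et al., 2026; Jagwani et al., 2026). Markov chains in the latent space of a flow are also standard (Parno & Marzouk, 2018; Hoffman et al., 2019), with maps chosen to have tractable determinants. For a $G$-Lipschitz tilt of a Gaussian, Vence-Nogueira (2026) proves that the optimal dimension-free cost is $\Theta(Ge^{G^2/8})$ exact values of the log weight. OpenAI (2026) samples well-conditioned log-concave targets with $d^{o(1)}$ exact first-order queries. Applied to the latent target of a flow, both results need the log-determinant at every query.

**Sampling with noisy gradients.** Hiding gradient noise inside the sampler's own noise is an established idea. Central limit arguments (Das et al., 2023; Paulin & Whalley, 2026) and covariance corrections (Ye et al., 2026) do so to a fixed order. Chen et al. (2026) reach high accuracy with bounds that grow with the squared norm of the noise, which here can be $B^2d$. We avoid polynomial dependence on $d$ by using the fact that Hutchinson noise is quadratic in a probe that we control.

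**Origins of the technique.** Bilinear noise estimators (Batrouni et al., 1985), auxiliary Gaussian fields for determinants (Weingarten & Petcher, 1981) and their Hamiltonian evolution (Duane et al., 1987) come from lattice field theory. So does solving a sampling dynamics order by order in a coupling constant (Di Renzo et al., 1994; Dalla Brida & Lüscher, 2017). The Dyson expansion and the bounds on creation and annihilation operators are classical. Our addition is a dynamics whose truncated expansion forgets its initial state exactly. This lets us compute from a known state and bound the error from an unknown stationary one.

## 3 Preliminaries

**The log weight and the latent target.** Let $\gamma=\mathcal N(0,I_d)$, let $T$ be a $C^2$ diffeomorphism of $\mathbb R^d$, and let $p$ be a positive $C^1$ target density. Up to a constant, the exact log weight of $T(z)$ is

$$g(z)=g^0(z)+\log|\det DT(z)|,\qquad g^0(z)=\log p(T(z))+\tfrac12|z|^2. \tag{1}$$

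If $z$ has law $\pi\propto e^g\gamma$, then $T(z)$ has law $p$. One backward sweep gives $\nabla g^0$.

**Tensors and probes.** Write a third-order tensor as a list of matrices $\Gamma=(\Gamma_1,\dots,\Gamma_d)$. A *flattening* views it as a $d\times d^2$ matrix with one index as the row. Let $\|\Gamma\|_\flat$ be the largest operator norm of the three flattenings. Set

$$\Gamma[w]=\textstyle\sum_iw_i\Gamma_i,\qquad Q(a,b)=(a^\top\Gamma_ib)_{i\le d},\qquad \mu=(\operatorname{tr}\Gamma_i)_{i\le d}.$$

A *probe* returns $Q(a,b)$ or $\Gamma[w]b$ for vectors of our choice.

**Costs.** A *pass* evaluates $\nabla\log p$, the velocity network, or a contraction of the network's first or second derivative that leaves one free index. By automatic differentiation, such a contraction costs $O(1)$ network evaluations. The notation $\widetilde O$ hides a fixed power of the logarithms of $d$ and of the other parameters, including inverse tolerances.

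## 4 A Log-Weight Gradient with Gaussian Error

### 4.1 Problem: unbiased noise has the wrong shape

For $\xi\sim\gamma$, Hutchinson's estimate $Q(\xi,\xi)$ has mean $\mu$. The obvious way to approximate $\mathcal N(\mu,I)$ is to average $R$ such estimates and add standard Gaussian noise.

This is slow even for $\Gamma_i=e_ie_i^\top$. The squared error has mean $d(1+2/R)$ and standard deviation $O(\sqrt d)$, while the desired law gives mean $d$. The two laws are distinguishable unless $R\gtrsim\sqrt d$. For a general tensor the excess covariance is unknown, so it cannot simply be subtracted.

### 4.2 Second derivatives bound the curvature

**Assumption 1 (bounded curvature).** At every $z$ we can probe a list $\Gamma(z)$ of symmetric matrices with $\operatorname{tr}\Gamma_i(z)=\partial_i\log|\det DT(z)|$ and $\|\Gamma(z)\|_\flat\le B$. The bound $B$ is known.

Thus $\nabla g=\nabla g^0+\mu$. No modulus of continuity is imposed on $\Gamma(z)$.

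**Lemma 1 (few-step flows).** Let $T$ consist of $K\ge2L$ Euler steps of size $1/K$ for a velocity $v$ that is $C^2$ in space, with $\|\nabla v\|\le L$ and $\|\nabla^2v\|_\flat\le L_2$. Let $J_k(z)$ be the Jacobian of step $k$.

(i) The symmetric parts $\Gamma_i$ of $\sum_kJ_k^{-1}\partial_iJ_k$ have the required traces, and $\|\Gamma\|_\flat\le B:=2L_2e^L$.

(ii) For each $m\ge1$ there is a tensor $\Gamma^{(m)}$ with symmetric slices, $\|\Gamma^{(m)}\|_\flat\le B$ and trace vector within $2^{-m}B\sqrt d$ of $\mu$. Each of its probes costs $O(Km)$ passes.

(iii) Consider a perceptron with $\ell$ hidden layers, weight matrices of operator norm at most $w\ge1$, and a $C^2$ activation with $|\varphi'|,|\varphi''|\le1$. It has $L\le w^{\ell+1}$ and $L_2\le\ell w^{2\ell+1}$, whatever its width and input dimension.

The proof is in App. A.

### 4.3 A probe that reacts to its own noise

Fix a point and rescale so that $\|\Gamma\|_\flat\le1$. For a coupling $\theta\in\mathbb R$, consider

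$$\dot y=u,\qquad \dot u=-y+\theta\,Q(\xi,\xi),\qquad \dot\xi=-\theta\,\Gamma[u]\xi. \tag{2}$$

This is an oscillator driven by Hutchinson's estimate, with feedback on the probe. It conserves $|y|^2+|u|^2+|\xi|^2$, so solutions exist for all time.

A *round* takes $y$, draws fresh independent $u,\xi\sim\gamma$, runs (2) for time $\pi/2$, and returns the new $y$. Fix the draws for $m\ge2$ consecutive rounds. Let $P(\theta)$ be the degree-$(m-1)$ Taylor polynomial at $\theta=0$ of the final $y$.

**Lemma 2 (exact forgetting).** The polynomial $P$ is the same for every initial value $y_{\rm in}(\theta)$ that is smooth in $\theta$. It can be computed with $O(m^5)$ probes.

**Lemma 3 (stationary remainder).** Let $\theta=1/(35m^{3/2})$. On an extension of the probability space there is $V\sim\gamma$ with

$$\big(\mathbb E|P(\theta)-\theta\mu-V|^2\big)^{1/2}\le2^{-m}\sqrt d.$$

*Proof idea.* At $\theta=0$, a quarter turn replaces $y$ by the fresh vector $u$. Each round therefore delays the influence of $y_{\rm in}$ by one power of $\theta$. The algorithm starts at zero. The analysis starts from $\mathcal N(\theta\mu,I)$, which every round preserves. In that stationary run, the Taylor remainder is an integral of polynomials of standard Gaussians. App. B gives both proofs.

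For $m\ge3$ the expansion begins

$$P(\theta)=u+\theta Q(\xi,\xi)-\theta^2Q\big(\xi,\Gamma[u-(2-\tfrac\pi2)u']\xi\big)+\cdots,$$

where $u,\xi$ belong to the last round and $u'$ to the one before. The first two terms are the estimator of Sec. 4.1. The third is anticorrelated with $u$ and cancels the excess covariance at order $\theta^2$.

### 4.4 The estimator and its guarantee

The estimator averages independent copies of $P(\theta)/\theta$, adds enough Gaussian noise to reach variance $\sigma^2$, and adds $\nabla g^0(z)$.

**Theorem 4 (gradient with Gaussian error).** Suppose Assumption 1 holds. Let $z\in\mathbb R^d$, $\sigma>0$, $\delta\in(0,1/2)$ and $\Lambda=\log\big(2+d(1+B/\sigma)/\delta\big)$. Using $\nabla g^0(z)$ and

$$O\big(\Lambda^5+\Lambda^8B^2/\sigma^2\big)$$

probes at $z$, the estimator returns a vector $X$ with

$$\mathrm{TV}\big(\operatorname{law}(X),\ \mathcal N(\nabla g(z),\sigma^2I)\big)\le\delta.$$

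For the flows of Lemma 1, the same guarantee holds with $O(K\Lambda)$ passes in place of each probe.

**Corollary 5 (Langevin dynamics without the likelihood).** Under Assumption 1, take any initial law, any step $s>0$, and the chain

$$z_{n+1}=e^{-s}z_n+(1-e^{-s})\nabla g(z_n)+\sqrt{1-e^{-2s}}\,\omega_n,\qquad\omega_n\sim\gamma. \tag{3}$$

The joint law of its first $N$ steps can be simulated within total variation $\delta$ using $\widetilde O(N(1+B^2s))$ probes and $N$ evaluations of $\nabla g^0$.

*Proof.* At each step apply Theorem 4 with $\sigma^2=\coth(s/2)\ge2/s$ and tolerance $\delta/N$. Set $z_{n+1}=e^{-s}z_n+(1-e^{-s})X$, and couple the two chains step by step. □

**Interpretation.** Neither statement restricts how well the flow fits $p$. The proof of Theorem 4 uses only the tensor, so it applies to the trace vector of any tensor with bounded flattenings that can be probed.

### 4.5 From Gaussian gradients to target samples

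**Assumption 2 (Lipschitz log weight).** $|\nabla g|\le G$ everywhere, for a known $G\ge1$.

This is a standard sufficient condition for importance sampling to work, since it gives a population ESS of at least $e^{-G^2}$.

Let $C_P\ge1$ be a known constant with $\operatorname{Var}_\pi f\le C_P\,\mathbb E_\pi|\nabla f|^2$ for all smooth $f$. Brigati & Pedrotti (2024, Thm. 1.4) show that $\pi$ is the image of $\gamma$ under an $e^{G^2/2+2G}$-Lipschitz map. Hence $C_P=e^{G^2+4G}$ is always admissible.

Since $g$ may have no Hessian, the sampler perturbs the point at which it asks for a gradient.

**Algorithm 1** (parameters $\rho,s,N,\delta$)

1. Draw $z_0\sim\gamma$.
2. For $n=0,\dots,N-1$:
   - Draw $\tilde z_n\sim\mathcal N\big(e^{-\rho}z_n,(1-e^{-2\rho})I\big)$.
   - Obtain $X_n$ from Theorem 4 at $\tilde z_n$, with $\sigma^2=e^{2\rho}\coth(s/2)$ and tolerance $\delta$.
   - Set $z_{n+1}=e^{-s}z_n+(1-e^{-s})e^{-\rho}X_n$.
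3. Return $T(z_N)$.

**Theorem 6 (correction without weights).** Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1/2)$ and $t_*=e^4C_P\big(G^2+\log(2/\varepsilon)\big)$. With the parameters of App. C, the output of Algorithm 1 is within total variation $\varepsilon$ of $p$. The algorithm uses

$$\widetilde O\big(B^2t_*+t_*^5G^{10}\varepsilon^{-4}\big)$$

probes and evaluations of $\nabla g^0$. For the flows of Lemma 1, the number of passes is $K$ times this bound.

*Proof idea.* The perturbation replaces $g$ by a Gaussian smoothing whose Hessian has dimension-free Frobenius norm. That norm controls the discretization error of (3). App. C gives the full proof.

**Corollary 7 (an error bar for a reported estimate).** Under the same assumptions, fix an observable with $|\phi|\le1$. The average of $\phi$ over $O(\varepsilon^{-2}\log(2/\alpha))$ independent runs at accuracy $\varepsilon/4$ is within $\varepsilon$ of $\mathbb E_p\phi$ with probability at least $1-\alpha$.

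*Proof.* The bias is at most $\varepsilon/2$, and Hoeffding's inequality bounds the fluctuation. □

Subtracting this average from an estimate made with any surrogate likelihood gives that estimate's error to within $\varepsilon$. Under Assumptions 1 and 2, this supplies the downstream error bar sought by Anonymous (2027), with no exact weights.

**Guarantee boundary.** The bounds $B$ and $G$ are global inputs, and the algorithm does not verify them. They can be large for stiff flows, well-separated modes, or model errors that accumulate over coordinates. When $B^2\gtrsim d$ there is no saving over the full Jacobian. ReLU networks and non-invertible maps are excluded. Theorem 6 is polynomial in $1/\varepsilon$, and none of its exponents are optimized.

## 5 Lower Bounds

**Setup.** Let $d=2n$ and write $z=(z',z'')\in\mathbb R^n\times\mathbb R^n$. For symmetric $n\times n$ matrices $M_1,\dots,M_n$, the velocity $(0,M[z']z'')$ has time-one map

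$$T(z)=\big(z',e^{M[z']}z''\big).$$

Take $p(x)\propto\exp(-|T^{-1}x|^2/2)$ and $\mu_i=\operatorname{tr}M_i$. Then $g^0$ is constant, $g(z)=\mu\cdot z'$ up to a constant, and $\pi=\mathcal N((\mu,0),I)$.

Let $\mathcal F(B)$ contain the instances with $\|M\|_\flat\le B$ and $|\mu|\le2$. They satisfy Assumption 1 with $\Gamma$ equal to $M$ padded by zeros, and Assumption 2 with $G=2$ and $C_P=1$. A *query* is a probe, a pass of the velocity, or a value or gradient of $g^0$.

The surrogate that drops the determinant reports an ESS of exactly one on every instance. It is correct when $\mu=0$. When $|\mu|=1$, it misstates the probability of a half-space by more than $0.38$.

**Theorem 8 (weighting, certifying, correcting).** There are universal $c,d_0>0$ such that the following holds for even $d\ge d_0$ and $B\ge1$. Consider a randomized adaptive algorithm that makes at most $q$ queries and performs the stated task on every instance of $\mathcal F(B)$.

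(i) *Weighting.* Given independent $z_1,z_2\sim\gamma$, it estimates $g(z_1)-g(z_2)$ within $1/10$ with probability at least $2/3$. Then $q\ge cd$.

(ii) *Certifying.* It distinguishes $\mu=0$ from $|\mu|=1$ with probability at least $2/3$. Then $q\ge c\min(B^2\sqrt d,\,d)$.

(iii) *Correcting.* It returns a latent point with law within total variation $1/10$ of $\pi$. Then $q\ge c\min(B^2,d)$.

Theorem 6 performs task (iii) with $\widetilde O(B^2)$ queries, so its dependence on $B$ is optimal up to logarithms for $B^2\le d$. Part (ii) is consistent with Corollary 7: a given observable is cheap to check, but here the biased observable lies in an unknown direction.

Part (i) is in the spirit of known trace lower bounds (Sun et al., 2019). The proof in App. D combines adaptive Gaussian conditioning (Simchowitz et al., 2018) with the second-moment method for testing (Ingster & Suslina, 2003).

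## 6 Conclusion

For a flow of bounded curvature, polylogarithmically many probes give the log-weight gradient with unit-variance error that is Gaussian to high accuracy. With a Lipschitz log weight and fixed $B,G,\varepsilon$, this corrects the flow at a cost polylogarithmic in the dimension, using nothing beyond second derivatives of the network. Under the same assumptions, certifying a surrogate likelihood can require $\sqrt d$ queries and a weight ratio can require $d$. Whether these assumptions also allow a cost polylogarithmic in $1/\varepsilon$ remains open.

**AI use statement.** An AI system produced this manuscript. The proofs have not been machine-checked.

**Reproducibility statement.** There are no experiments. Apps. A–D contain the remaining proofs.

## A Proof of Lemma 1

The norm $\|\cdot\|_\flat$ is invariant under permuting indices, so symmetrization does not increase it. Applying a matrix $A$ to one index multiplies it by at most $\|A\|$. Also

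$$|\mu|=\sup_{|w|=1}|\operatorname{tr}\Gamma[w]|\le\sqrt d\,\|\Gamma\|_\flat. \tag{4}$$

(i) Put $h=1/K$ and let $x_k$ be the state after $k$ steps. Each step $x\mapsto x-hv(x)$ is a diffeomorphism because $hL\le1/2$. We have $\|J_k^{-1}\|\le2$, $\|\partial x_{k-1}/\partial z\|\le e^L$, and

$$\partial_iJ_k=-h\,\nabla^2v(x_{k-1})[\partial_ix_{k-1},\cdot].$$

Each of the $K$ summands therefore has norm at most $2hL_2e^L$. Jacobi's formula gives the traces.

(ii) Replace $J_k^{-1}$ by $\sum_{j<m}(h\nabla v)^j$. This matrix has norm at most $2$ and is within $2^{1-m}$ of $J_k^{-1}$. The argument of (i) gives $\|\Gamma^{(m)}\|_\flat\le B$ and $\|\Gamma-\Gamma^{(m)}\|_\flat\le2^{-m}B$, and (4) bounds the trace error. A probe needs one forward or backward sweep. At each step it applies the truncated series and its transpose and takes $O(1)$ second-derivative contractions.

(iii) The bound on $L$ is the chain rule. The second derivative is a sum over hidden layers $j\le\ell$. Term $j$ is a diagonal tensor with entries $\varphi''$, which has norm at most one. Its two input indices carry a matrix of norm at most $w^j$, and its output index carries one of norm at most $w^{\ell+1-j}$. Each term thus has norm at most $w^{2\ell+1}$. □

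## B Proof of Theorem 4

### B.1 Exact forgetting (Lemma 2)

The round map is smooth and equals $u$ at $\theta=0$. It therefore has the form $u+\theta\Psi(y,u,\xi,\theta)$ with $\Psi$ smooth. If two inputs differ by $O(\theta^j)$, the outputs differ by $O(\theta^{j+1})$. After $m$ rounds any two runs differ by $O(\theta^m)$, so their Taylor polynomials agree.

Within a round, the coefficients of $\theta^j$ satisfy

$$\dot y_j=u_j,\qquad\dot u_j=-y_j+\sum_{l+l'=j-1}Q(\xi_l,\xi_{l'}),\qquad\dot\xi_j=-\sum_{l+l'=j-1}\Gamma[u_l]\xi_{l'}.$$

The value $y_j(0)$ comes from the previous round, and $u_j(0)=\xi_j(0)=0$ for $j\ge1$.

Let $E_j$ be the span of $t^a\cos bt$ and $t^a\sin bt$ for integers $0\le a\le j$ and $0\le b\le j+1$. We claim that every coordinate at order $j$ lies in $E_j$. This holds for $j=0$. At order $j$, induction shows that the two sums have powers at most $j-1$ and frequencies at most $j+1$. Solving the linear equations raises the power by at most one, which proves the claim.

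The space $E_m$ has dimension $O(m^2)$, so its members are determined by their values at $O(m^2)$ times fixed in advance. Evaluating both sums at one time takes $2j$ probes. We interpolate and solve the linear equations in closed form. With $m$ orders in each of $m$ rounds, the total is $O(m^5)$ probes. □

### B.2 The stationary run

Take $y_{\rm in}=\theta\mu+\bar y_{\rm in}$ with an independent $\bar y_{\rm in}\sim\gamma$, and put $\bar y=y-\theta\mu$. Then (2) becomes

$$\dot{\bar y}=u,\qquad\dot u=-\bar y+\theta\big(Q(\xi,\xi)-\mu\big),\qquad\dot\xi=-\theta\Gamma[u]\xi. \tag{5}$$

Collect $\bar y$ and all $m$ pairs $(u,\xi)$ into one state $S_t$, for $0\le t\le t_1:=m\pi/2$. During a round, only $\bar y$ and that round's pair move. The initial state $S_0$ is standard Gaussian and does not depend on $\theta$.

The vector field $\mathcal V$ of (5) satisfies

$$\operatorname{div}\mathcal V=-\theta\,\mu\cdot u=S\cdot\mathcal V.$$

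Hence $\operatorname{div}(e^{-|S|^2/2}\mathcal V)=0$, and **$S_t$ is standard Gaussian for every $t$ and $\theta$.** In particular $V:=\bar y(t_1)$ has law $\gamma$.

Differentiation along (5) is the operator $\mathcal R_t+\theta\mathcal N_t$. Here $\mathcal R_t$ generates the rotation of $(\bar y,u)$, and in the active pair of variables

$$\mathcal N_t=\sum_{i,a,b}\Gamma_{iab}\big[(\xi_a\xi_b-\delta_{ab})\partial_{u_i}-u_i\xi_a\partial_{\xi_b}\big].$$

### B.3 A dimension-free operator bound

Let $\|\cdot\|_2$ be the Gaussian $L^2$ norm. If $f$ is a vector-valued polynomial of degree at most $n\ge1$, then $\mathcal N_tf$ has degree at most $n+1$. We claim that

$$\|\mathcal N_tf\|_2\le4n^{3/2}\|f\|_2. \tag{6}$$

Write $A_i=\partial_{u_i}$ and $D_a=\partial_{\xi_a}$. Their adjoints satisfy $u_i=A_i+A_i^*$, $\xi_a=D_a+D_a^*$ and $[D_a,D_b^*]=\delta_{ab}$. Substituting and using $\Gamma_{iab}=\Gamma_{iba}$ gives

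$$\mathcal N_t=\sum_{i,a,b}\Gamma_{iab}\big(D_a^*D_b^*A_i-A_i^*D_a^*D_b+D_a^*D_bA_i-A_i^*D_aD_b\big).$$

By the Hermite expansion, a partial gradient has norm at most $\sqrt j$ on polynomials of degree at most $j$. By duality, its adjoint has norm at most $\sqrt j$ on polynomial fields of degree at most $j-1$. Both bounds hold for tensor-valued polynomials with the Frobenius norm.

Each of the four terms first takes gradients, then applies a flattening of $\Gamma$ or its transpose pointwise, then takes adjoints. The middle operation has norm at most one. The first two terms have one gradient and two adjoints, so each has norm at most $n\sqrt{n+1}$. The last two have two gradients and one adjoint, so each has norm at most $(n-1)\sqrt n$. The sum is at most $4n^{3/2}$, which proves (6).

### B.4 The remainder (Lemma 3)

Let $O_{t,r}$ be the orthogonal map that carries the state from time $t$ to time $r$ when $\theta=0$. Let $f_0(t,S)$ be the $\bar y$ component of $O_{t,t_1}S$, and define

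$$f_{j+1}(t,S)=\int_t^{t_1}(\mathcal N_rf_j)(r,O_{t,r}S)\,dr.$$

Away from the ends of rounds, $(\partial_t+\mathcal R_t)f_0=0$ and $(\partial_t+\mathcal R_t)f_{j+1}=-\mathcal N_tf_j$. For $F=\sum_{j<m}\theta^jf_j$ the terms telescope:

$$\frac{d}{dt}F(t,S_t)=\theta^m(\mathcal N_tf_{m-1})(t,S_t).$$

Since $F$ is continuous in $t$ and $F(t_1,S_{t_1})=V$,

$$V-F(0,S_0)=\theta^m\int_0^{t_1}(\mathcal N_tf_{m-1})(t,S_t)\,dt. \tag{7}$$

For fixed $S_0$, the right side is $O(\theta^m)$ as $\theta\to0$. Thus $\theta\mu+F(0,S_0)$ is the Taylor polynomial of the final $y$. By Lemma 2 it equals $P(\theta)$.

Each $f_j(t,\cdot)$ has degree at most $j+1$, and orthogonal maps preserve $\|\cdot\|_2$. Starting from $\|f_0\|_2=\sqrt d$, induction with (6) gives

$$\|f_j(t,\cdot)\|_2\le\sqrt d\,\frac{\big(4m^{3/2}(t_1-t)\big)^j}{j!},\qquad j<m.$$

Apply Minkowski's inequality to (7), using that $S_t$ is standard Gaussian and that $m!\ge(m/e)^m$:

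$$\big(\mathbb E|\theta\mu+V-P(\theta)|^2\big)^{1/2}\le\sqrt d\,\frac{(4\theta m^{3/2}t_1)^m}{m!}\le\sqrt d\,(2\pi e\,\theta m^{3/2})^m\le2^{-m}\sqrt d.\qquad\square$$

### B.5 From mean square to total variation

Dividing $\Gamma$ and $\sigma$ by $B$, assume $B=1$. Take $\theta$ as in Lemma 3 and $R=\lceil2/(\theta\sigma)^2\rceil$. With independent copies $P_1,\dots,P_R$ and an independent $\omega\sim\gamma$, estimate $\mu$ by

$$\frac1{R\theta}\sum_{l=1}^RP_l(\theta)+\sigma_1\omega,\qquad\sigma_1^2=\sigma^2-\frac1{R\theta^2}\ge\frac{\sigma^2}2.$$

Replacing each $P_l$ by $\theta\mu+V_l$ gives exactly $\mathcal N(\mu,\sigma^2I)$. Two Gaussians with covariance $\sigma_1^2I$ and means at distance $\Delta$ are within total variation $\Delta/(2\sigma_1)$. Conditioning on everything except $\omega$ therefore bounds the error by

$$\frac{2^{-m}\sqrt d}{\theta\sigma}=\frac{35m^{3/2}2^{-m}\sqrt d}{\sigma}.$$

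This is at most $\delta/2$ for some $m=O(\Lambda)$. The number of probes is $O(Rm^5)=O(m^5+m^8/\sigma^2)$. Undo the scaling and add $\nabla g^0(z)$.

For Euler flows, run the construction on $\Gamma^{(m)}$. By Lemma 1(ii), the shift in the mean adds at most $2^{-m}B\sqrt d/\sigma\le\delta/2$ to the error. □

## C Proof of Theorem 6

Set

$$\rho=\frac{\varepsilon^2}{100\,t_*^2G^6},\qquad N=\Big\lceil\frac{t_*}{\rho^2G^2}\Big\rceil,\qquad s=\frac{t_*}N\le\rho^2G^2,\qquad\delta=\frac\varepsilon{5N}.$$

Since $\sigma^2\ge2/s$, Theorem 4 gives total cost $\widetilde O(N+B^2t_*)$, as claimed.

For accuracy we use the Girsanov comparison of Dalalyan (2017). We also use Gaussian concentration, the Gaussian log-Sobolev inequality, and stability of Poincaré inequalities under bounded perturbations (Bakry et al., 2014).

### C.1 Smoothing and increments

Let $\mathsf R$ be the path law of the stationary process $dZ=-Z\,dt+\sqrt2\,dW$. Define $g_\rho(z)=\mathbb E_{\mathsf R}[g(Z_\rho)\mid Z_0=z]$ and $b=\nabla g_\rho$. Then $|b|\le G$, and Gaussian integration by parts gives

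$$Db(z)=\frac{e^{-2\rho}}{\sqrt{1-e^{-2\rho}}}\;\mathbb E\Big[\nabla g\big(e^{-\rho}z+\sqrt{1-e^{-2\rho}}\,\omega\big)\,\omega^\top\Big].$$

The coordinates of $\omega$ are orthonormal in $L^2$. Bessel's inequality therefore yields $\|Db\|_F^2\le G^2/(2\rho)$.

Next let $F$ be $C^1$ with $\|DF\|_F\le A$. We claim that for $0\le r\le t$,

$$\mathbb E_{\mathsf R}\exp\Big(\frac{|F(Z_r)-F(Z_0)|^2}{8tA^2}\Big)\le\sqrt2. \tag{8}$$

This is the rotation argument of Maurey and Pisier (Pisier, 1986). Write $Z_r=Z_0\cos\alpha+\omega\sin\alpha$, where $\cos\alpha=e^{-r}$ and hence $\alpha^2\le2t$. Along this arc, position and velocity are independent standard Gaussians. By Jensen's inequality, the left side of (8) is at most $\mathbb E\exp\big(|DF(Z_0)\omega|^2/(4A^2)\big)$, which is at most $(1-\frac12)^{-1/2}$.

Apply (8) to $b$. Apply it also to $g$, with conditional Jensen. For any path law with relative entropy at most $H$ to $\mathsf R$, the entropy inequality $\mathbb Ef\le H+\log\mathbb E_{\mathsf R}e^f$ gives

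$$\mathbb E|b(Z_t)-b(Z_{t'})|^2\le\frac{4sG^2}\rho(H+1)\qquad(|t-t'|\le s), \tag{9}$$

$$\mathbb E|(g-g_\rho)(Z_t)|^2\le8\rho G^2(H+1). \tag{10}$$

Bound (10) also holds for a single point whose law has relative entropy at most $H$ to $\gamma$.

### C.2 A comparison target

Choose a smooth $\psi$ with $\psi(x)=x$ on $[-1,1]$, $|\psi|\le2$ and $0\le\psi'\le1$. Put

$$\tilde g=g+\psi(g_\rho-g),\qquad\tilde\pi\propto e^{\tilde g}\gamma.$$

The gradient $\nabla\tilde g$ is a convex combination of $\nabla g$ and $b$, and equals $b$ wherever $|g-g_\rho|\le1$. Hence

$$|\nabla\tilde g|\le G,\qquad|\nabla\tilde g-b|\le2G\,|g-g_\rho|. \tag{11}$$

Since $|\tilde g-g|\le2$, the Poincaré constant of $\tilde\pi$ is at most $e^4C_P$.

### C.3 Five comparisons

**Ideal gradients.** Replace each $X_n$ by an exact draw from $\mathcal N(\nabla g(\tilde z_n),\sigma^2I)$. This costs $N\delta=\varepsilon/5$ in total variation.

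**Removing the perturbation.** Given $z_n$, the vector $e^{-\rho}X_n$ now equals $b(z_n)+\zeta+\varsigma\omega$. Here $\varsigma^2=\coth(s/2)\ge2/s$, and $\zeta$ is centered, independent of $\omega$, and bounded by $2G$. Let $\zeta'$ be an independent copy of $\zeta$. Relative to $\mathcal N(b(z_n),\varsigma^2I)$, Hoeffding's lemma gives

$$1+\chi^2=\mathbb E\exp(\zeta\cdot\zeta'/\varsigma^2)\le\exp(2s^2G^4).$$

By the chain rule, deleting $\zeta$ from all steps costs at most $2t_*sG^4$ in relative entropy. By Pinsker's inequality this is at most $\varepsilon/10$ in total variation. The resulting chain consists of the grid values of

$$dZ_t=\big(-Z_t+b(Z_{s\lfloor t/s\rfloor})\big)dt+\sqrt2\,dW_t,\qquad Z_0\sim\gamma. \tag{12}$$

**Continuous time.** Let $\mathsf P$ be the law on $[0,t_*]$ of $dZ=(-Z+\nabla\tilde g(Z))\,dt+\sqrt2\,dW$, started from $\gamma$. All drift differences are bounded, so Girsanov's theorem applies. It gives $\mathrm{KL}(\mathsf P\|\mathsf R)\le H:=t_*G^2/4$, and $H+1\le t_*G^2$. By (9)–(11), the relative entropy of $\mathsf P$ to the law of (12) is

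$$\frac14\int_0^{t_*}\mathbb E_{\mathsf P}\big|\nabla\tilde g(Z_t)-b(Z_{s\lfloor t/s\rfloor})\big|^2dt\le2t_*(H+1)\Big(8\rho G^4+\frac{sG^2}\rho\Big)\le18\,t_*^2G^6\rho.$$

This costs at most $3\varepsilon/10$ in total variation.

**Mixing.** Gaussian concentration gives $1+\chi^2(\gamma\|\tilde\pi)=\mathbb E_\gamma e^{\tilde g}\,\mathbb E_\gamma e^{-\tilde g}\le e^{G^2}$. Under $\mathsf P$, the Poincaré inequality then yields

$$\mathrm{TV}\big(\operatorname{law}(Z_{t_*}),\tilde\pi\big)\le\tfrac12e^{G^2/2}e^{-t_*/(e^4C_P)}\le\varepsilon/5.$$

This bound passes from smooth potentials to the $C^1$ potential $\tilde g$ by mollification. The potentials converge uniformly, and their gradients converge boundedly and pointwise, so the path laws converge by Girsanov's theorem.

**Returning to $\pi$.** The Gaussian log-Sobolev inequality gives $\mathrm{KL}(\pi\|\gamma)\le G^2/2$. By the single-point form of (10),

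$$\mathrm{TV}(\pi,\tilde\pi)\le\mathbb E_\pi|e^{\tilde g-g}-1|\le e^2\,\mathbb E_\pi|g-g_\rho|\le e^2G^2\sqrt{12\rho}\le\varepsilon/10.$$

The five errors sum to less than $\varepsilon$. Applying $T$ does not increase total variation. □

## D Proof of Theorem 8

### D.1 A random instance

Put $\beta=B/4$. Given $\mu$, let

$$M_i=\frac\beta nW_i+\frac{\mu_i}nI,$$

where the $W_i$ are independent standard Gaussian elements of the space of traceless symmetric matrices, with the Frobenius inner product.

The tensor $W$ arises from a tensor of independent standard Gaussians by symmetrizing and removing traces. Each flattening of the original is an $n\times n^2$ Gaussian matrix, with norm at most $3n/2$ with probability $1-o(1)$. The removed trace part has norm at most $2\sqrt n$ with probability $1-o(1)$.

For $|\mu|\le2$ and large $n$ we get $\|M\|_\flat\le2\beta+2/\sqrt n\le B$. The instance thus lies in $\mathcal F(B)$ with probability $1-o(1)$, uniformly in $B$ and $\mu$.

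### D.2 The transcript reduces to one Gaussian observation

A *slice* at $\xi$ returns $(M_1\xi,\dots,M_n\xi)$. The velocity is bilinear and $g^0$ is constant, so every query can be answered from two slices.

We claim that the transcript of $1\le r\le n/2$ adaptive slices can be simulated, with no other knowledge of $\mu$, from

$$Y\sim\mathcal N(\mu,\kappa^2I_n),\qquad\kappa^2=\beta^2\Big(\frac1r-\frac1n\Big)\ge\frac{\beta^2}{2r}. \tag{13}$$

By linearity we may take $\xi_1,\dots,\xi_r$ orthonormal. Let $\mathcal H_j$ be the orthogonal complement of the first $j$. We show by induction that, given the first $j$ answers, the traceless parts of the compressions of the $W_i$ to $\mathcal H_j$ are independent standard Gaussians.

Traceless symmetric matrices on $\mathcal H_j$ split orthogonally into three parts:

- traceless symmetric matrices on $\mathcal H_{j+1}$;
- entries between $\xi_{j+1}$ and $\mathcal H_{j+1}$;
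- one direction that determines the diagonal entry at $\xi_{j+1}$.

Given the past, the next answer depends only on the last two parts. This completes the induction.

The new off-diagonal entries are independent of the new diagonal entries, and their law does not involve $\mu$. Given the past, the diagonal entry $\Delta_{i,j+1}=\xi_{j+1}^\top M_i\xi_{j+1}$ is Gaussian with

$$\text{mean }\ \frac{\mu_i-\sum_{l\le j}\Delta_{il}}{n-j},\qquad\text{variance }\ \frac{\beta^2}{n^2}\Big(1-\frac1{n-j}\Big).$$

This transition law does not involve the query vectors. So $(\Delta_{il})_{l\le r}$ has the same law as for coordinate queries, namely

$$\mathcal N\Big(\frac{\mu_i}n\mathbf 1,\ \frac{\beta^2}{n^2}\big(I-\tfrac1n\mathbf 1\mathbf 1^\top\big)\Big),$$

independently over $i$. Since $\mathbf 1$ is an eigenvector of this covariance, $Y_i=(n/r)\sum_l\Delta_{il}$ is sufficient for $\mu_i$. It has the law in (13), which proves the claim.

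### D.3 The three tasks

With no queries the transcript is independent of $\mu$, and each argument below applies with $\kappa=\infty$. Otherwise take $r=2q$. We may assume $r\le n/2$, since all three bounds hold if not.

(i) Draw $\mu\sim\mathcal N(0,I/n)$, so that $|\mu|\le2$ with probability $1-o(1)$. If $r\le n/32$, then $\kappa^{-2}\le n$, and the posterior covariance of $\mu$ given $Y$ is at least $I/(2n)$. With probability $1-o(1)$ we have $|z_1'-z_2'|^2\ge n$. The log-weight difference $\mu\cdot(z_1'-z_2')$ is then conditionally Gaussian with variance at least $1/2$. Any interval of length $1/5$ contains it with probability below $0.12$, so the algorithm fails.

(ii) Compare $\mu=0$ with $\mu$ uniform on $\{\pm n^{-1/2}\}^n$. For the two laws of $Y$,

$$1+\chi^2=\cosh^n\Big(\frac1{n\kappa^2}\Big)\le\exp\Big(\frac{2r^2}{n\beta^4}\Big).$$

If $r\le\beta^2\sqrt n/10$, their total variation is below $0.1$. A successful test needs at least $1/3-o(1)$.

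(iii) Compare $\mu=e_1$ with $\mu=-e_1$. The two latent targets are more than $0.68$ apart in total variation, so the two output laws must be at least $0.48-o(1)$ apart. By (13) they are at most $1/\kappa\le\sqrt{2r}/\beta$ apart. Hence $r\ge\beta^2/10$ for large $n$. □
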